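# Task-Feature Block-Diagonal Denoising: When the Spectral Relaxation Is Harder Than the Rank Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-Feature Collaborative Learning (TFCL) groups tasks and features by penalizing the sum of the $k$ smallest Laplacian eigenvalues of a bipartite graph. The penalty serves as a tractable substitute for a rank constraint, and the TFCL convergence guarantee concerns critical points. In this paper, we ask whether it can be improved to a guarantee of near-optimality. We study least-squares denoising of a binary matrix with $N$ rows and columns in total, a fixed $k\ge2$, and penalty weight $\alpha$. Here the rank-constrained problem is solvable in polynomial time. We show that the relaxed problem is harder whenever $N^{\delta}\le\alpha\le N^{2-\delta}$ for a fixed $\delta>0$: (a) it is NP-hard to approximate within some absolute constant, and (b) under the Unique Games Conjecture, it is NP-hard to approximate within every constant. The range in (b) is sharp. Returning the data unchanged is a $(1+4\alpha)$-approximation, a minimum $k$-cut is optimal for $\alpha\ge N^2/4$, and a constant factor is attainable in subexponential time when $\min\{\alpha,N^2/\alpha\}\le N^{o(1)}$.

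**Index Terms.** Block-diagonal regularization, multi-task learning, proximal mapping, hardness of approximation.

## 1 Introduction

Multi-task learning benefits from sharing information among related tasks, but sharing the wrong features can hurt. Yang, Xu, Cao and Huang [1] address this with TFCL. They read the parameter matrix $W$ as a bipartite graph between features and tasks, and ask that the graph have $k$ components. Since this rank constraint on the Laplacian is NP-hard in general, they penalize the $k$ smallest eigenvalues instead. Under an eigengap assumption, they prove that their iterates converge to a critical point.

A natural next goal is an efficient algorithm whose objective value is close to the minimum. The simplest test case is denoising, where every task has the identity as its design matrix. The rank-constrained problem is then a minimum $k$-cut, which is polynomial for fixed $k$ [7]. One might expect its relaxation to be no harder. The following example shows why this can fail.

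**Example 1.** A path on $N$ vertices is connected, but its second Laplacian eigenvalue is at most $\pi^2/N^2$. The penalty can therefore be reduced by making a graph *long*, without disconnecting it. A few deletions may lengthen a graph greatly even when all of its cuts are large.

We show that finding such deletions is hard, in three steps.

**Step 1.** We encode integer equations $y_u-y_v=c$ in a two-terminal network of quadratic springs and breakable links.

**Step 2.** We realize the minimum energy of such a network, up to a factor $1+o(1)$, as twice the optimal denoising objective of a binary matrix. The objective has no terminals, treats all edges alike, and is normally easy to reduce by isolating a vertex. The construction handles these obstacles for every prescribed $\alpha$ between $N^\delta$ and $N^{2-\delta}$.

**Step 3.** We give algorithms on both sides of this range.

For binary denoising with fixed $k\ge 2$, our contributions are as follows.

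- **(C1)** For $N^\delta\le\alpha\le N^{2-\delta}$, the relaxation has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even for $k=2$.
- **(C2)** In the same range, every constant factor is NP-hard under the Unique Games Conjecture (UGC) [8]. A proof of the UGC has recently been announced [9]; we keep it as an explicit hypothesis.
- **(C3)** The range is sharp. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, weights $\alpha=\Theta(N^a)$ admit a polynomial-time constant-factor approximation if and only if $a\le0$ or $a\ge2$.

## 2 Related Work

**Block-Diagonal Structural Learning.** Sums of small Laplacian eigenvalues are used in clustering [3], co-clustering [4], subspace clustering [2] and TFCL [1]. The case $k=2$ is Fiedler regularization [5]. The convergence results of [1], [2] concern stationary points. For a related folded concave penalty, Carmichael [6] proves convergence to an oracle estimator from a sufficiently accurate initializer. We know of no earlier NP-hardness result for the proximal problem of the eigenvalue-sum penalty at fixed $k$, even for exact minimization.

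**Spectral Graph Modification.** Maximizing $\lambda_2$ by adding a given number of edges is NP-hard [14]. Etesami [13] proves hardness and inapproximability for maximizing effective resistance under a strict deletion budget. Andreotti et al. [15] compute weight perturbations that close a Laplacian eigengap by a local method. Our problem has no budget. A constant-factor algorithm may overspend on both the perturbation and the eigenvalues, so a lower bound must withstand both at once.

**Length-Bounded Cuts and Truncated Quadratics.** The closest technique is due to Lee [12], who proves bicriteria hardness of length-bounded cut under the UGC. Step 1 borrows his layered design, with unbreakable edges along each chain and shifted breakable edges between chains. We analyze quadratic energy in place of distance, starting from the theorem of O'Donnell, Wu and Zhou [10]. Eliminating edge variables to obtain a truncated quadratic is a classical device [20], and truncated quadratic regularization is NP-hard for general linear inverse problems [16].

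## 3 Block-Diagonal Denoising: The General Framework

**Notations.** For $W\in\mathbb R^{d\times T}$, put $N=d+T$. Let $L(W)$ be the Laplacian of the bipartite graph with edge weights $|W_{ij}|$. Its eigenvalues are $\lambda_1(W)\le\dots\le\lambda_N(W)$, and $R_k(W)=\sum_{i\le k}\lambda_i(W)$. Let
$$\Gamma=\{U=U^\top:0\preceq U\preceq I,\ \operatorname{tr}U=k\}.$$
For an edge $e=ij$, write $\Delta_ex=x_i-x_j$ and $D_e(U)=U_{ii}+U_{jj}-2U_{ij}$. Note that $0\le D_e\le2$ on $\Gamma$.

**The denoising problem.** The base model of [1] is
$$(\boldsymbol P)\qquad\min_{W,\ U\in\Gamma}\ \mathcal J(W)+\alpha_1\langle L(W),U\rangle+\frac{\alpha_2}2\|W\|_F^2 .$$
By Fan's principle [18], $\min_{U\in\Gamma}\langle L(W),U\rangle=R_k(W)$. Given $A\in\{0,1\}^{d\times T}$ and $\alpha>0$, we study
$$(\boldsymbol D)\qquad \Phi^\star=\min_W\Phi(W),\qquad \Phi(W)=\tfrac12\|W-A\|_F^2+\alpha R_k(W).$$
This is the proximal problem of the regularizer. It is also a special case of $(\boldsymbol P)$. Take $\mathcal J(W)=\frac12\|W-(1+\alpha_2)A\|_F^2$ and $\alpha_1=(1+\alpha_2)\alpha$. After minimizing over $U$, the objective of $(\boldsymbol P)$ is
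$$(1+\alpha_2)\Big(\Phi(W)+\frac{\alpha_2}{2}\|A\|_F^2\Big).\tag{1}$$
A $\rho$-approximation is a matrix $W$ with $\Phi(W)\le\rho\,\Phi^\star$.

Let $E$ be the edge set of the graph of $A$. For $F\subseteq E$, let $A_F$ be $A$ with the entries in $F$ set to zero. Let $c_k$ be the least number of edges crossing a partition into $k$ nonempty parts, and let $A^{\rm cut}$ result from deleting such a set of edges. Then $A^{\rm cut}$ minimizes $\frac12\|W-A\|_F^2$ subject to $\operatorname{rank}L(W)\le N-k$, with value $c_k/2$. For fixed $k$, it is computable in polynomial time [7].

We first eliminate $W$ by soft thresholding, as in [1, Prop. 1]. For $\xi\ge0$, define
$$H(\xi)=1-(1-\xi)_+^2,\qquad\text{so that}\qquad\min\{\xi,1\}\le H(\xi)\le\min\{2\xi,1\}.$$

**Proposition 1.** *Problem $(\boldsymbol D)$ has a minimizer supported on $E$, and*
$$2\Phi^\star=\min_{U\in\Gamma}\sum_{e\in E}H(\alpha D_e(U)).\tag{2}$$
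*For $k=2$,*
$$2\Phi^\star=\min_{x\perp\mathbf 1,\ \|x\|=1}\Psi(x),\qquad\Psi(x)=\sum_{e\in E}H\big(\alpha(\Delta_ex)^2\big).\tag{3}$$

*Proof.* Since $\langle L(W),U\rangle=\sum_e|W_e|D_e(U)$, the entries decouple for fixed $U$. Entries outside $E$ are optimally zero. For the others, $\min_z\{(z-1)^2+2\xi|z|\}=H(\xi)$. For (3), apply the same argument to $R_2(W)=\min\{x^\top L(W)x:x\perp\mathbf 1,\ \|x\|=1\}$. ∎

## 4 Hardness of Optimization

### 4.1 Reductions

**The starting problem.** A *difference system* is a list of $m$ equations $y_u-y_v=c$ with integer constants $|c|\le q$. Let $\mathrm{val}$ be the largest fraction of equations satisfied by an integer assignment. We use two known results.

**Theorem 1.**

(a) (From [11].) *There are rational constants $\sigma_1>\sigma_0$ such that, for $q=1$, distinguishing $\mathrm{val}\ge\sigma_1$ from $\mathrm{val}\le\sigma_0$ is NP-hard.*

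(b) ([10].) *Assume the UGC. For every $\varepsilon>0$ there is a $q$ such that distinguishing $\mathrm{val}\ge1-\varepsilon$ from $\mathrm{val}\le\varepsilon$ is NP-hard.*

Part (a) restates the gap hardness of Max-Cut. Replace each edge $uv$ by the equations $y_u-y_v=1$ and $y_v-y_u=1$. At most one of them holds, and only if $y_u$ and $y_v$ have different parities. Binary assignments attain this bound, so $\mathrm{val}$ is half the maximum cut fraction. In both parts, weights on equations can be removed by rounding and repetition, with an arbitrarily small change in $\mathrm{val}$.

**From equations to networks.** A *network* is a loopless multigraph on a set $V$ with terminals $s\ne t$. Its edges are divided into *springs* $\mathcal S$ and *links* $\mathcal B$, and $(V,\mathcal S)$ is connected. Its size is $n=|V|+|\mathcal S|+|\mathcal B|$. A potential $\varphi\in\mathbb R^V$ *breaks* a link $e$ if $\Delta_e\varphi\neq0$. Its energy is
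$$\mathcal E(\varphi)=\sum_{e\in\mathcal S}(\Delta_e\varphi)^2+\#\{\text{broken links}\}.$$
Let $\mathcal E^\star$ be the minimum energy subject to $\varphi(s)=0$ and $\varphi(t)=1$. The minimum exists, because each feasible choice of links to keep intact leaves a least-squares problem. The indicator of $t$ shows that $\mathcal E^\star\le n$. Shifting and rescaling shows that every $\varphi$ satisfies
$$\mathcal E(\varphi)\ge\min\{1,(\varphi(t)-\varphi(s))^2\}\,\mathcal E^\star.\tag{4}$$

**Theorem 2.** *Fix $q\ge 1$ and rationals $w,\zeta>0$. From a difference system one can construct, in polynomial time, an integer $b$ and a network with $n\ge\max\{100,m\}$ and $\mathcal E^\star\ge1$, such that $\bar{\mathcal E}=\mathcal E^\star/(mb)$ satisfies:*

(a) $\ w+1-\mathrm{val}-\dfrac1w-\zeta\ \le\ \bar{\mathcal E}\ \le\ w+1-\mathrm{val}+\zeta$;

(b) $\ \mathrm{val}\ \ge\ \dfrac{3w}{4\bar{\mathcal E}}-2\bar{\mathcal E}-2\zeta$.

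The proof is in Appendix A. Large $w$ will give (C1), and small $w$ will give (C2).

**From networks to binary matrices.** The next theorem, proved in Appendix B, is the main construction.

**Theorem 3.** *Let a network have size $n\ge100$ and $\mathcal E^\star\ge1$. Let an integer $N$ and a rational $\alpha$ satisfy $n^{30}\le\alpha\le N^2/n^{30}$. In time polynomial in $N$ and the length of $\alpha$, one can construct a binary matrix with $d+T=N$ for which $(\boldsymbol D)$ with $k=2$ satisfies*
$$\Big(1-\frac7n\Big)\mathcal E^\star\le2\Phi^\star\le\Big(1+\frac3n\Big)\mathcal E^\star .$$

**Remark 1.** A spring becomes a long chain of complete bipartite graphs. The chain is too wide to cut at a competitive cost, so it acts through its quadratic energy. A link becomes a single edge. Two large vertex classes carry almost all of the variance of the eigenvector, which makes them act as terminals. Adjusting the chain length accommodates every $\alpha$ in the range.

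### 4.2 Inapproximability

We call a positive rational weight function $\alpha(N)$ *efficient* if it is computable in time polynomial in $N$.

**Theorem 4 (Hardness of the Relaxation).** *There is an absolute constant $\rho_0>1$ with the following property. Fix $k\ge2$, $\delta>0$, and an efficient weight with $N^\delta\le\alpha(N)\le N^{2-\delta}$ for all large $N$. Given a binary matrix and a rational $\tau>0$, the problem of distinguishing $\Phi^\star\le\tau$ from $\Phi^\star>\rho\tau$ is*

(a) *NP-hard for $\rho=\rho_0$;*

(b) *NP-hard for every constant $\rho>1$, assuming the UGC.*

*Proof.* We first obtain the gaps for networks.

For (a), put $\vartheta=\sigma_1-\sigma_0$, $w=4/\vartheta$ and $\zeta=\vartheta/8$. Let $u=w+1-\sigma_1+\zeta$. By Theorem 2(a), the two cases of Theorem 1(a) give $\bar{\mathcal E}\le u$ and $\bar{\mathcal E}\ge u+\vartheta/2$. Their ratio is an absolute constant greater than one.

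For (b), take a rational $0<\varepsilon<1/36$ and $w=\zeta=\varepsilon$. If $\mathrm{val}\ge1-\varepsilon$, then $\bar{\mathcal E}\le3\varepsilon$. If $\bar{\mathcal E}\le\sqrt\varepsilon/2$, then Theorem 2(b) gives $\mathrm{val}\ge\sqrt\varepsilon/2-2\varepsilon>\varepsilon$. The two cases of Theorem 1(b) are therefore separated by a factor $1/(6\sqrt\varepsilon)$, which can be made arbitrarily large.

Now set $N=n^{\lceil31/\delta\rceil}$ and $N_0=N-k+2$. By repeating equations, we may assume that $n$ exceeds any given constant. Then $n^{30}\le\alpha(N)\le N_0^2/n^{30}$. Apply Theorem 3 with $N_0$ and $\alpha(N)$, and append $k-2$ zero rows. For matrices supported on $E$, these rows add $k-2$ zero eigenvalues, so $R_k$ equals $R_2$ of the original part. By Proposition 1, the optimal value is unchanged. The gap is thus preserved up to the factor $(1-7/n)/(1+3/n)$, which is arbitrarily close to one. ∎

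Since $\Phi(W)$ can be evaluated to high accuracy in polynomial time, Theorem 4 also applies to algorithms that only output a matrix.

**Remark 2 (Consequence for TFCL).** The hard instances have $\Phi^\star\ge1/4$ and $\|A\|_F^2\le N^2/4$. By (1), both hardness statements carry over to the objective of $(\boldsymbol P)$ when $0\le\alpha_2\le N^{-3}$, with $\rho_0$ slightly reduced. For arbitrary $\alpha_2\ge0$, they hold after subtracting the constant in (1), which is the optimal value of plain ridge regression.

## 5 Sharpness of the Range

### 5.1 Algorithms Outside the Range

**Theorem 5.** *Fix $k\ge2$. For every binary $A$ with $N\ge k$ and every rational $\alpha>0$:*

(a) $\Phi(A)\le(1+4\alpha)\Phi^\star$.

(b) *$\Phi(A^{\rm cut})\le\max\{1,N^2/(4\alpha)\}\,\Phi^\star$. In particular, $A^{\rm cut}$ is optimal when $\alpha\ge N^2/4$.*

(c) *With $g=1+\min\{\alpha,N^2/\alpha\}$, a $17$-approximation can be computed in time $N^{O(g^2)}$ times a polynomial in the input length.*

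The proof is in Appendix C. Parts (a) and (b), together with Theorem 4(b), give the following classification.

**Corollary 1.** *Assume the UGC and $\mathrm P\neq\mathrm{NP}$. Fix $k\ge2$, a real $a$, and an efficient weight $\alpha=\Theta(N^a)$. Then $(\boldsymbol D)$ has a polynomial-time constant-factor approximation if and only if $a\le0$ or $a\ge2$.*

**Table 1.** Binary denoising with fixed $k\ge2$.

| Formulation | Complexity |
|---|---|
| Penalty, $\alpha=O(1)$ | Factor $1+4\alpha$ by returning $A$ |
| Penalty, $N^\delta\le\alpha\le N^{2-\delta}$ | Factor $\rho_0$ is NP-hard; so is every constant under the UGC |
| Penalty, $\alpha\ge N^2/4$ | Solved exactly by minimum $k$-cut |
| Rank constraint | Solved exactly by minimum $k$-cut |

**Remark 3.** The polynomial margins in Theorem 4(b) are needed. If $g\le N^{o(1)}$, the algorithm of Theorem 5(c) runs in time $2^{N^{o(1)}}$. NP-hardness of factor $18$ for such a weight would place NP in $\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.

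### 5.2 Discussion

On the scale $\alpha=\Theta(N^a)$, and under the assumptions of Corollary 1, a constant factor is attainable only where the unchanged data or the rank-constrained solution already attains one. Our results concern the worst case. They are compatible with convergence to critical points [1] and with recovery from a good initializer [6].

The lower bounds also cover the regularizer of [2] on nonnegative symmetric matrices with zero diagonal. Take the data matrix $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ and weight $2\alpha$. The proof of Proposition 1 shows that the optimal value is $2\Phi^\star$.

The assumption of binary entries fixes the scale of $\alpha$. Multiplying $A$, $W$ and $\alpha$ by $h>0$ multiplies $\Phi$ by $h^2$. For real data, the lower bounds therefore hold at any fixed positive rational weight.

## 6 Conclusion

For binary denoising with a fixed number of groups, the TFCL relaxation is NP-hard to approximate within some constant when $N^\delta\le\alpha\le N^{2-\delta}$, although the constraint it replaces is polynomial. Under the UGC, every constant factor is hard, and the exponents $0$ and $2$ are sharp. Unless $\mathrm P=\mathrm{NP}$, efficient guarantees of near-optimality for TFCL must therefore rely on further assumptions about the instance. Two questions remain open: the best superconstant ratio inside the range, and the complexity of exact minimization for binary data with bounded $\alpha$.

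## Appendix A. Proof of Theorem 2

**Construction.** Let $m_v\ge1$ count the occurrences of variable $v$, so that $\sum_vm_v=2m$. Choose the least integer
$$b\ge\max\{100,\ q+2,\ 1/w,\ (q+1)/\zeta,\ 8wm^2q^2/\zeta\}$$
for which $wb^2/2$ is an integer.

For each variable $v$, create a chain $(v,0),\dots,(v,b)$. Identify all vertices $(v,0)$ with $s$ and all vertices $(v,b)$ with $t$. Join consecutive vertices by $m_vwb^2/2$ parallel springs.

For each equation $y_u-y_v=c$, link $(u,i)$ to $(v,i-c)$ whenever both indices lie in $\{1,\dots,b-1\}$. A link with equal ends is omitted and regarded as intact. The size is polynomial in $m$ and at least $\max\{100,m\}$.

For a potential with $\varphi(s)=0$ and $\varphi(t)=1$, put $\psi=b\varphi$ and
$$\nu_v=\frac1b\sum_{i=1}^b\big(\psi(v,i)-\psi(v,i-1)\big)^2,\qquad\nu=\sum_v\frac{m_v}{2m}\nu_v,\qquad\beta=\frac{\#\{\text{broken links}\}}{mb}.$$
Then
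$$\mathcal E(\varphi)=mb\,(w\nu+\beta).\tag{5}$$
Cauchy–Schwarz gives $\nu_v\ge1$. Hence $\mathcal E^\star\ge mbw\ge1$.

**Upper bound.** Take an optimal integer assignment. Shift it on each component of the graph of satisfied equations so that $|y_v|\le2mq$ for all $v$. Set $\psi(v,i)=i-y_v$ for $0<i<b$.

The links of satisfied equations are intact, so $\beta\le1-\mathrm{val}$. Moreover,
$$\nu_v=\frac{(1-y_v)^2+(b-2)+(1+y_v)^2}{b}=1+\frac{2y_v^2}b\le1+\frac\zeta w.$$
By (5), this proves the upper bound in (a).

**Random lists.** Now let $\varphi$ be optimal. Clipping does not increase the energy, so we may assume $0\le\psi\le b$. Draw $\theta$ uniformly from $[0,b)$ and define
$$\Lambda_v=\{i\in\{1,\dots,b\}:\psi(v,i)-1\le\theta<\psi(v,i)\}.$$
Each index lies in its list with probability at most $1/b$. Put
$$\pi_v=\Pr[\Lambda_v\ne\emptyset],\qquad \bar\pi=\sum_v\frac{m_v}{2m}\pi_v.$$

Sort the $b+1$ values of $\psi$ on the chain of $v$, and let $\gamma_1,\dots,\gamma_b\ge0$ be the consecutive gaps. Then
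$$\sum_j\gamma_j=b,\qquad\sum_j\gamma_j^2\le b\nu_v,\qquad\pi_v=\frac1b\sum_j\min\{\gamma_j,1\}.$$
The middle inequality holds because every positive gap is crossed by some step of the chain, and the square of a step is at least the sum of the squares of the gaps it crosses.

Since $\nu\ge1$, we have $\min\{\gamma,1\}\ge\gamma/\nu-\gamma^2/(4\nu^2)$ for all $\gamma\ge0$. Also,
$$1-\pi_v=\frac1{2b}\sum_j|\gamma_j-1|\le\frac12\sqrt{\nu_v-1}.$$
Averaging these two bounds over $v$, and using concavity of the square root, gives
$$\bar\pi\ge\frac3{4\nu},\qquad1-\bar\pi\le\frac12\sqrt{\nu-1}.\tag{6}$$

**Rounding.** Set $y_v=\min\Lambda_v$, or $y_v=0$ if the list is empty.

Fix an equation $e$: $y_u-y_v=c$. Call index $i$ of $u$ and index $i-c$ of $v$ *matched* if the corresponding link of $e$ exists and is intact. A matched index lies in its list exactly when its partner does. The two sides have the same number of unmatched indices in $\{1,\dots,b\}$, which we write as $b\beta_e$. The equation has $b-1-|c|$ links, so the average of $\beta_e$ over equations is at most $\beta+(q+1)/b\le\beta+\zeta$.

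*Proof of (b).* Suppose that $\Lambda_u\neq\emptyset$ and that neither list contains an unmatched index. Then $\Lambda_v=\Lambda_u-c$, and the equation holds. Its success probability is thus at least $\pi_u-2\beta_e$. By symmetry, it is also at least $\pi_v-2\beta_e$. Averaging and using (6) yields
$$\mathrm{val}\ge\frac3{4\nu}-2\beta-2\zeta .$$
By (5), $\nu\le\bar{\mathcal E}/w$ and $\beta\le\bar{\mathcal E}$. This proves (b).

*Proof of the lower bound in (a).* Since $\mathbb E|\Lambda_v|\le1$, we have $\Pr[|\Lambda_v|\ge2]\le1-\pi_v$. The equation holds if $\Lambda_u$ consists of one matched index and $|\Lambda_v|\le1$. Its failure probability is therefore at most
$$2(1-\pi_u)+(1-\pi_v)+\beta_e.$$
Symmetrizing in $u,v$, averaging, and using (6) gives
$$1-\mathrm{val}\le\tfrac32\sqrt{\nu-1}+\beta+\zeta\le w(\nu-1)+\frac1w+\beta+\zeta=\bar{\mathcal E}-w+\frac1w+\zeta.\qquad∎$$

## Appendix B. Proof of Theorem 3

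### B.1 Construction

Let $p=8n^3$, let $\ell$ be the largest even integer not exceeding $\sqrt\alpha/n$, and let $M=\lfloor2\alpha p^2/\ell\rfloor$. The hypotheses give
$$\frac{n^{14}}2\le\frac{\sqrt\alpha}{2n}\le\ell\le\frac{\sqrt\alpha}n,\qquad p\le M\le256\,n^7\sqrt\alpha.\tag{7}$$

Form a *skeleton* by replacing every spring with its own path of $\ell$ edges and attaching a pendant vertex $v'$ to each $v\in V$. The skeleton is simple and connected, and it has at most $n\ell$ vertices. Since $\ell$ is even, it is bipartite with all of $V$ on one side.

Replace each skeleton vertex $z$ by a class $C_z$. The classes other than $C_{s'}$ and $C_{t'}$ are *ordinary* and have size $p$. Together they contain at most $pn\ell\le8n^3\sqrt\alpha$ vertices. Give $C_{t'}$ size $M$, and give $C_{s'}$ the size $M'$ that brings the total to $N$. Since $N\ge n^{15}\sqrt\alpha$, (7) implies $M'\ge nM$.

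Replace each skeleton edge by a biclique, that is, a complete bipartite graph between the two classes. Call the resulting edges *frame edges*.

For each link $uv$, add one edge between $C_u$ and $C_{v'}$. These edges can be chosen distinct because $p\ge n$. They are not frame edges because $u\ne v$.

The resulting graph is simple and bipartite. Let $A$ be its biadjacency matrix. We estimate $2\Phi^\star$ through (3).

### B.2 Upper Bound

Let $\varphi$ attain $\mathcal E^\star$. Define a vector $f$ that equals $\varphi(v)$ on $C_v\cup C_{v'}$, is constant on every class, and interpolates linearly along each subdivided spring. Let $\bar f$ be its mean. Since $f$ has at least $M$ ones and $M'$ zeros,
$$\sigma^2:=\|f-\bar f\mathbf 1\|^2\ge\frac{MM'}{M+M'}\ge\frac M{1+1/n}.$$

Put $x=(f-\bar f\mathbf 1)/\sigma$. An intact link contributes $0$ to $\Psi(x)$, and a broken link contributes at most $1$. The pendant bicliques contribute $0$. By $H(\xi)\le2\xi$, the $\ell p^2$ edges of a spring $e$ contribute at most
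$$\frac{2\alpha p^2}{\ell\sigma^2}(\Delta_e\varphi)^2\le\frac{M+1}{M}\Big(1+\frac1n\Big)(\Delta_e\varphi)^2\le\Big(1+\frac3n\Big)(\Delta_e\varphi)^2.$$
Hence $2\Phi^\star\le(1+3/n)\mathcal E^\star\le2n$.

### B.3 Lower Bound

Let $x$ minimize (3), so that $\Psi(x)\le2n$. For each biclique $K$ of the frame, put $Q_K=\sum_{e\in K}(\Delta_ex)^2$. Let $Q=\sum_KQ_K$.

**The frame pays almost its full quadratic energy.** Call an edge *stretched* if $\alpha(\Delta_ex)^2>1/n$. Each stretched edge contributes at least $1/n$ to $\Psi(x)$, so there are at most $2n^2$ of them.

Both sides of a biclique $K$ have at least $p$ vertices, so its second Laplacian eigenvalue is at least $p$. If $\bar x_K$ is the mean of $x$ on $K$, every edge $e$ of $K$ therefore satisfies
$$(\Delta_ex)^2\le2\sum_{i\in V(K)}(x_i-\bar x_K)^2\le\frac{2Q_K}p.$$
Thus the stretched edges account for at most $4n^2Q_K/p=Q_K/(2n)$ of $Q_K$. On the other edges, $H(\xi)\ge2\xi(1-1/(2n))$. Summing over the bicliques, and identifying each link with its edge, we obtain
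$$\Psi(x)\ge\Big(1-\frac1n\Big)2\alpha Q+\sum_{e\in\mathcal B}H\big(\alpha(\Delta_ex)^2\big).\tag{8}$$
In particular, $Q\le2n/\alpha$.

**The vector is almost constant on classes.** Let $\mu_z$ be the mean of $x$ on $C_z$, and let $Z_z=\sum_{i\in C_z}(x_i-\mu_z)^2$. For the biclique $K$ between $C_y$ and $C_z$,
$$Q_K=|C_y||C_z|(\mu_y-\mu_z)^2+|C_z|Z_y+|C_y|Z_z.\tag{9}$$

Define $\tilde x$ to equal $\mu_z$ on $C_z$ for non-pendant $z$, and to equal $\mu_v$ on $C_{v'}$. For the biclique between $C_v$ and $C_{v'}$, (9) gives
$$Q_K\ge p\sum_{i\in C_v\cup C_{v'}}(x_i-\mu_v)^2.$$
For a biclique on a spring, it gives $Q_K\ge p(Z_y+Z_z)$. Consequently,
$$\|x-\tilde x\|\le\sqrt{Q/p}\le\frac1{2n\sqrt\alpha}.\tag{10}$$

**The terminals are separated.** Every non-pendant skeleton vertex $z$ is joined to $s$ by a path of at most $n\ell$ edges. By (9) and Cauchy–Schwarz,
$$(\mu_z-\mu_s)^2\le n\ell\,Q/p^2.$$
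The ordinary classes therefore contribute at most
$$pn\ell\cdot\frac{n\ell}{p^2}\cdot\frac{2n}\alpha=\frac{\ell^2}{4\alpha}\le\frac1{4n^2}$$
to $\|\tilde x-\mu_s\mathbf 1\|^2$. The class $C_{s'}$ contributes zero, and $C_{t'}$ contributes $M(\mu_t-\mu_s)^2$.

Define $\varphi(v)=\sqrt M\,\mu_v$ for $v\in V$. Since $x\perp\mathbf 1$, (10) gives
$$1\le\|x-\mu_s\mathbf 1\|\le|\varphi(t)-\varphi(s)|+\frac1n.\tag{11}$$

**Recovering a network potential.** Applying (9) and Cauchy–Schwarz along each spring gives
$$2\alpha Q\ge\frac{2\alpha p^2}{\ell}\sum_{uv\in\mathcal S}(\mu_u-\mu_v)^2\ge\sum_{e\in\mathcal S}(\Delta_e\varphi)^2 .$$

Call a link $uv$ *loose* if $|\mu_u-\mu_v|\ge2/\sqrt\alpha$, and *tight* otherwise. By (10), the edge of a loose link has $|\Delta_ex|\ge1/\sqrt\alpha$, so it contributes $1$ to (8). If there are $B$ loose links, then
$$\sum_{e\in\mathcal S}(\Delta_e\varphi)^2+B\le\frac{\Psi(x)}{1-1/n}.\tag{12}$$

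By (7), a tight link satisfies
$$|\Delta_e\varphi|\le2\sqrt{M/\alpha}\le2p\sqrt{2/\ell}\le32n^{-4}\le n^{-3}.$$
On each component of the graph of tight links, replace $\varphi$ by its value at one chosen vertex. Call the result $\varphi'$. Then $\|\varphi'-\varphi\|_\infty\le n^{-2}$, and $\varphi'$ breaks only loose links.

The vector of spring differences changes by at most $2n^{-3/2}\le1/n$ in Euclidean norm. By (12) and the triangle inequality,
$$\sqrt{\mathcal E(\varphi')}\le\sqrt{\frac{\Psi(x)}{1-1/n}}+\frac1n .$$
By (11), $|\varphi'(t)-\varphi'(s)|\ge1-2/n$. Hence (4) gives $\sqrt{\mathcal E(\varphi')}\ge(1-2/n)\sqrt{\mathcal E^\star}$. Using $\mathcal E^\star\ge1$, we conclude that
$$2\Phi^\star=\Psi(x)\ge\Big(1-\frac1n\Big)\Big(1-\frac3n\Big)^2\mathcal E^\star\ge\Big(1-\frac7n\Big)\mathcal E^\star.\qquad∎$$

## Appendix C. Proof of Theorem 5

### C.1 Preliminaries

Part (i) of the next lemma is a weighted form of Fiedler's edge-connectivity bound [17], with a weaker constant.

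**Lemma 1.** *Let a weighted graph have $h$ vertices, where $2\le h\le N$, and let every cut have weight at least $\kappa$.*

(i) *Its Laplacian $L$ satisfies $\lambda_2\ge4\kappa/N^2$.*

(ii) *If the graph is simple and unweighted, and $\kappa\ge2r^2$ for an integer $r\ge1$, then $\lambda_2\ge\kappa r/(4N^2)$.*

*Proof.* Take a unit vector $x\perp\mathbf 1$, ordered as $x_1\le\dots\le x_h$, and put $R=x_h-x_1$. Comparing with the midpoint of the range gives $1\le hR^2/4$.

Each gap $[x_j,x_{j+1}]$ is crossed by edges of total weight at least $\kappa$. Therefore
$$x^\top Lx\ge\kappa\sum_j(x_{j+1}-x_j)^2\ge\kappa R^2/h\ge4\kappa/h^2,$$
which proves (i).

For (ii), note that $h>\kappa\ge r$. Group the gaps into at most $2h/r$ blocks, each consisting of at most $r$ consecutive gaps. Consider a block spanning an interval of length $G$, and choose a gap containing the midpoint of that interval.

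At least $\kappa$ edges cross this gap. At most $(r+1)^2/4\le\kappa/2$ of them have both ends among the vertices of the block. Each remaining edge covers at least half of the interval. The intervals of different blocks have disjoint interiors, so
$$x^\top Lx\ge\frac\kappa8\sum_{\text{blocks}}G^2\ge\frac{\kappa r}{16h}R^2\ge\frac{\kappa r}{4h^2}.\qquad∎$$

We combine this lemma with the greedy splitting procedure of [19].

**Lemma 2.** *For every $W$, there is a partition into $k$ nonempty parts whose crossing weight under $|W|$ is at most $\frac{N^2}4R_k(W)$. If $W$ is binary, this weight is also at most $2kr^2+\frac{4N^2}{r}R_k(W)$ for every integer $r\ge1$.*

*Proof.* Start with one part. When there are $j<k$ parts, perform the lightest split of any part into two nonempty sets, and let $\kappa_j$ be its weight. The final crossing weight is $\sum_{j<k}\kappa_j$.

Consider the $j$ parts just before this split. Deleting the edges between them cannot increase any Laplacian eigenvalue. After deletion, the $(j+1)$-st eigenvalue is the least $\lambda_2$ among parts with at least two vertices. Every cut of such a part has weight at least $\kappa_j$.

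Lemma 1(i) now gives $\kappa_j\le\frac{N^2}4\lambda_{j+1}(W)$. For binary $W$, Lemma 1(ii) gives either $\kappa_j<2r^2$ or $\kappa_j\le\frac{4N^2}r\lambda_{j+1}(W)$. Summing over $j$ completes the proof. ∎

### C.2 The Three Guarantees

Let $U$ minimize (2), and put $\xi_e=\alpha D_e(U)\in[0,2\alpha]$. By Fan's principle, every $F\subseteq E$ satisfies
$$2\Phi(A_F)\le|F|+2\sum_{e\in E\setminus F}\xi_e.\tag{13}$$

**Proof of (a).** We have $H(\xi)\ge2\xi/(1+2\xi)$ for all $\xi\ge0$. Thus $2\xi_e\le(1+4\alpha)H(\xi_e)$. Apply (13) with $F=\emptyset$.

**Proof of (b).** Let $\omega=\min\{1,4\alpha/N^2\}$. Given $W$, let $F$ consist of the edges of $E$ that cross the partition of Lemma 2. Then $|F|\ge c_k$, and
$$2\Phi(W)\ge\sum_{e\in F}\big((W_e-1)^2+2\omega|W_e|\big)\ge H(\omega)\,c_k\ge2\omega\,\Phi(A^{\rm cut}).$$

**Proof of (c).** We construct a list of $N^{O(g^2)}$ matrices containing a $16$-approximation.

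*Case $\alpha\le N$.* Put
$$S=\{i:\alpha U_{ii}>1/16\},\qquad S'=\{i:\alpha U_{ii}>1/4\}.$$
Then $S'\subseteq S$ and $|S|\le16k\alpha$. Let $F$ consist of all edges between $S'$ and the complement of $S$, together with the edges inside $S$ that have $\xi_e\ge1$.

View $U$ as a Gram matrix and apply the triangle inequality. Every $e\in F$ has $\xi_e\ge1/16$, and every other edge has $\xi_e\le1$. By (2) and (13), $\Phi(A_F)\le16\Phi^\star$.

The set $F$ is determined by $S$, $S'$ and a subset of the edges inside $S$. We list all $N^{O(g)}2^{O(g^2)}$ possibilities.

*Case $\alpha>N$.* Put $r=\lceil4N^2/\alpha\rceil=O(g)$. List $A^{\rm cut}$ and all matrices $A_F$ with $|F|<kr^2$.

For $F=\{e:\xi_e\ge1\}$, (13) gives $\Phi(A_F)\le2\Phi^\star$. If $|F|<kr^2$, this matrix is on the list. Otherwise, Lemma 2 applied to $A_F$ yields
$$c_k\le|F|+2kr^2+\alpha R_k(A_F)\le3|F|+\alpha R_k(A_F)\le6\Phi(A_F).$$
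Hence $\Phi(A^{\rm cut})\le6\Phi^\star$.

*Selecting from the list.* If $c_k=0$, then $A$ is optimal. Otherwise, part (b) gives $\Phi^\star\ge\omega/2$. Evaluate each candidate to additive accuracy $\omega/4$, which takes polynomial time, and return the one with the smallest estimate. Its value is at most $16\Phi^\star+\omega/2\le17\Phi^\star$. ∎
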